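\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ly}{\mathcal{L}}

\title{Exact conditions on the step-size ratio for off-policy TDC\\ with features of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove almost sure convergence of TDC with importance weighting on a general state space, with features in any separable Hilbert space. The algorithm runs on a single trajectory, without projection or regularization. We assume neither bounded iterates, nor non-singularity, nor separated time-scales. Let $\gamma$ be the discount factor, $L$ a bound on the importance weights, $\lambda\in[0,1)$ the trace parameter and $\ep_n$ the ratio of the two Robbins--Monro step-sizes. The only conditions on the ratio are that $(\gamma\sqrt L-1)\ep_n\le 1-\lambda\gamma\sqrt L$ eventually and that $\sum_n\log^+(\ep_{n+1}/\ep_n)<\infty$. For $\gamma\sqrt L>1$ these conditions are exact: every sequence of ratios that violates one of them, with each term held for a suitable number of steps, makes TDC diverge almost surely on some problem. In particular, the classical condition $\ep_n\to0$ is neither necessary nor sufficient at this level of generality.
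\end{abstract}

\section{Introduction}

Off-policy evaluation asks for the value function of a target policy when the only data is a trajectory generated by a different, behaviour policy. With linear function approximation, ordinary temporal difference (TD) learning can diverge on this problem \cite{baird}. The TDC algorithm \cite{sutton,maei} repairs this with a gradient correction. It updates a parameter $\theta_n$ with step-size $a_n$ and an auxiliary vector $w_n$ with step-size $b_n$.

Karmakar, Maity and Bhatnagar \cite[Theorem 3.2]{kmb} proved that importance-weighted TDC converges almost surely along the behaviour trajectory. Their proof extends the two time-scale method of \cite{borkar} to Markov noise; see also \cite{kb}. They assume that
\begin{enumerate}
\item the iterates are almost surely bounded, and the two mean matrices $A$ and $C$ are non-singular,
\item there are finitely many states and features, and
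\item the time-scales are separated, that is, $a_n/b_n\to0$.
\end{enumerate}
Much later work concerns the first item. Yu \cite{yu} treats constrained algorithms with eligibility traces and allows singular matrices. Kaledin et al.\ \cite{kaledin} give finite-time bounds for linear two time-scale recursions with Markov noise. Na and Lee \cite{nalee} handle singular problems by regularizing the algorithm. Mahadevan et al.\ \cite{mahadevan}, building on \cite{liu}, prove both boundedness and almost sure convergence of unprojected TDC($\lambda$). Their theorem is finite-dimensional, and it needs $a_n/b_n\to0$ and a globally asymptotically stable equilibrium on each time-scale.

The other two items are linked. With infinitely many features, as in a kernel method, the covariance operator $C$ is compact. Some components of the ``fast'' iterate then move more slowly than some components of the ``slow'' one, however small $a_n/b_n$ is. So a proof that covers infinite dimension cannot rest on a uniform separation of time-scales. In finite dimension, Maei \cite[Theorem 3]{maei} allows a constant ratio $b_n/a_n=\eta$, provided that
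\begin{equation}\label{maeicond}
\eta>\max\{0,-\lambda_{\min}(C^{-1}(A+A^T)/2)\};
\end{equation}
see also Lim and Lee \cite{limlee}. It is pointed out in \cite{kmb} that \eqref{maeicond} is hard to check, because it involves the unknown stationary distribution.

In this work we remove all three items and determine what must replace the third. Let the importance weights be at most $L$, and put
\[
\kappa=\gamma\sqrt L,\qquad \ep_n=a_n/b_n .
\]
With trace parameter $\lambda\in[0,1)$, our conditions are
\begin{gather}
(\kappa-1)\,\ep_n\le 1-\lambda\kappa\quad\text{for all large }n,\tag{R1}\label{R1}\\
\sum_n\log^+\frac{\ep_{n+1}}{\ep_n}<\infty .\tag{R2}\label{R2}
\end{gather}
They involve neither the features nor the transition probabilities, and \eqref{R2} holds whenever the ratio is eventually non-increasing. We prove the following.
\begin{enumerate}
\item Under \eqref{R1} and \eqref{R2}, TDC converges almost surely for bounded features in any separable Hilbert space (Theorem \ref{main}). Apart from ergodicity, we only need the mean update to have a zero, which is automatic in finite dimension. The parameter converges in norm unless $\lim\ep_n$ gives equality in \eqref{R1}. In that boundary case it converges weakly, and the value estimates still converge pointwise and in $L^2$.
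\item If $\kappa>1$, no weaker condition on the successive values of the ratio suffices (Theorem \ref{converse}). This includes an example with $\ep_n\to0$ in which the value estimates are almost surely unbounded. Even with finitely many states and two features, a ratio that alternates between any two distinct values can destabilize TDC (Proposition \ref{finite}).
\end{enumerate}
As far as we know, this is the first convergence theorem for TDC with infinitely many features, and the first exact condition for a time-varying ratio.

Among related kernel methods, Berthier, Kobeissi and Bach \cite{berthier} analyze on-policy TD(0), and Koppel et al.\ \cite{koppel} analyze a different gradient method with regularization and projection.

Several of our tools are borrowed. For a constant ratio and $\lambda=0$, the strict form of \eqref{R1} is the worst case of \eqref{maeicond}. A change of variable of the form $\theta-\ep w$, with constant $\ep$, appears in the backstepping designs of \cite{limlee}. We treat the noise with the Poisson equation \cite{bmp} and almost-supermartingales \cite{rs}. The instability behind \eqref{R2} is classical parametric resonance, which Baelde \cite{baelde} studies for primal-dual learning in a non-stationary environment. The main new tool is a family of Lyapunov functionals that gives norm convergence without a spectral gap while the ratio varies (Lemma \ref{strong}).

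Section \ref{back} sets up the algorithm. Section \ref{conv} proves convergence, using a stochastic approximation theorem that is proved in the Appendix. Section \ref{counter} gives the counterexamples, and Section \ref{concl} lists some open questions.

\section{Background and description of the algorithm}\label{back}

Consider a Markov decision process (MDP) with measurable state space $S$ and discount factor $\gamma\in(0,1)$. The behaviour policy $\pi_b$ generates states $X_n$, actions $Y_n$ and rewards $R_n$. Let $\mathcal F_n$ be the history up to and including $X_n$, and write $\E_n=\E[\,\cdot\,|\mathcal F_n]$. Given $\mathcal F_n$, the law of $(Y_n,R_n,X_{n+1})$ depends only on $X_n$. We use the following notation and standing assumptions.
\begin{enumerate}[label=(\roman*)]
\item $P_b$ and $P$ are the state transition kernels under $\pi_b$ and under the target policy $\pi$. The probability $\nu$ is invariant for $P_b$.
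\item The importance weight $\rho_n=\frac{d\pi(\cdot|X_n)}{d\pi_b(\cdot|X_n)}(Y_n)$ exists and is at most $L$. Thus $\E_n[\rho_nf(X_{n+1})]=Pf(X_n)$.
\item $\sup_x\E[R_0^2|X_0=x]<\infty$, and $r(x)=\E[\rho_0R_0|X_0=x]$.
\item $H$ is a real separable Hilbert space with norm $|\cdot|$, and $\phi:S\to H$ is bounded and measurable. We write $\phi_n=\phi(X_n)$ and $(x\otimes y)\theta=\ip{y}{\theta}x$.
\item $V_\theta(x)=\ip{\theta}{\phi(x)}$. The map $\Phi:H\to L^2(\nu)$, $\Phi\theta=V_\theta$, is Hilbert--Schmidt and hence compact.
\end{enumerate}

Fix $\lambda\in[0,1)$ and deterministic $\theta_0,w_0\in H$. Put $e_0=\phi_0$ and
\[
e_{n+1}=\gamma\lambda\rho_ne_n+\phi_{n+1},\qquad
\delta_n=R_n+\gamma\ip{\theta_n}{\phi_{n+1}}-\ip{\theta_n}{\phi_n}.
\]
TDC with importance weighting is the iteration
\begin{align}
\theta_{n+1}&=\theta_n+a_n\rho_n\big[\delta_ne_n-\gamma(1-\lambda)\ip{e_n}{w_n}\phi_{n+1}\big],\label{slow}\\
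w_{n+1}&=w_n+b_n\big[\rho_n\delta_ne_n-\ip{\phi_n}{w_n}\phi_n\big].\label{fast}
\end{align}
The case $\lambda=0$ is the algorithm of \cite[Theorem 3.2]{kmb}.

To describe the limit, define on bounded functions
\[
K=(1-\lambda)\sum_{l\ge1}\lambda^{l-1}(\gamma P)^l,\qquad
M=I-K=(I-\gamma\lambda P)^{-1}(I-\gamma P),
\]
and put
\[
r_\lambda=(I-\gamma\lambda P)^{-1}r,\qquad C=\Phi^*\Phi,\qquad A=\Phi^*M\Phi .
\]
The TD equation is $A\theta=\Phi^*r_\lambda$. The mean square projected Bellman error is
\[
J(\theta)=\|\Pi(r_\lambda-MV_\theta)\|_\nu^2,
\]
where $\Pi$ is the orthogonal projection of $L^2(\nu)$ onto the closure of the range of $\Phi$. We call $(\theta^*,w^*)$ an \emph{equilibrium} if
\begin{equation}\label{equil}
\Phi^*r_\lambda-A\theta^*=Cw^*,\qquad A^*w^*=0 .
\end{equation}
The first equation says that $\Phi w^*=\Pi(r_\lambda-MV_{\theta^*})$. The second then gives $J(\theta^*+x)=J(\theta^*)+\|\Pi M\Phi x\|_\nu^2$. So the set of minimizers of $J$ is $\theta^*+\ker A$.

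Every solution of the TD equation gives an equilibrium with $w^*=0$. An equilibrium also exists whenever $H$ is finite-dimensional or $S$ is finite. Indeed, $J$ then has a minimizer $\theta^*$, the first equation in \eqref{equil} can be solved for $w^*$, and the second is $\nabla J(\theta^*)=0$.

Finally, $(Pf)^2\le P(f^2)\le LP_b(f^2)$, so $P$ has norm at most $\sqrt L$ on $L^2(\nu)$. Put
\[
\kappa_\lambda=(1-\lambda)\sum_{l\ge1}\lambda^{l-1}\kappa^l\in(0,\infty].
\]
If $\lambda\kappa<1$, then $K$ extends to $L^2(\nu)$, and
\begin{equation}\label{Knorm}
\|K\|\le\kappa_\lambda,\qquad \kappa_\lambda-1=\frac{\kappa-1}{1-\lambda\kappa}.
\end{equation}
The inequality in \eqref{R1} is therefore equivalent to $(\kappa_\lambda-1)\ep_n\le1$. Both forms fail when $\lambda\kappa\ge1$.

\section{Almost sure convergence of TDC}\label{conv}

We first state a theorem for a class of linear recursions, and then show that \eqref{slow}--\eqref{fast} belongs to this class. The letter $c$ denotes a positive deterministic constant that may change from line to line.

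\subsection{Stochastic approximation with two step-sizes in a Hilbert space}\label{sa}

Let $x_n=(\theta_n,w_n)\in H\times H$ be adapted to a filtration $(\mathcal F_n)$ and satisfy
\begin{equation}\label{rec}
x_{n+1}=x_n+\Lambda_n\big[G(Z_n)x_n+h(Z_n)+\xi_{n+1}\big],\qquad
\Lambda_n=\begin{pmatrix}a_nI&0\\0&b_nI\end{pmatrix}.
\end{equation}
The measurable maps $G$ and $h$ take values in the Hilbert--Schmidt operators on $H\times H$ and in $H\times H$, respectively. Our assumptions are as follows.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item $(Z_n)$ is an adapted Markov chain, and $U\ge1$ is a function for which $U_n=U(Z_n)$ satisfies $\sup_n\E U_n^2<\infty$.
\item There are an operator $\bar G$ and measurable maps $\hat G,\hat h$ such that, almost surely,
\[
G(Z_n)-\bar G=\hat G(Z_n)-\E_n\hat G(Z_{n+1}),\qquad h(Z_n)=\hat h(Z_n)-\E_n\hat h(Z_{n+1}).
\]
The norms of $G,h,\hat G,\hat h$ are bounded by $U$.
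\item Each $x_n$ is square integrable, $\E_n\xi_{n+1}=0$, and $\E_n|\xi_{n+1}|^2\le U_n^2(1+|x_n|)^2$.
\item The step-sizes are deterministic, positive and non-increasing, with $\sum a_n=\sum b_n=\infty$ and $\sum(a_n^2+b_n^2)<\infty$.
\item There are a Hilbert space $H'$, a compact $\Phi:H\to H'$ and a bounded $M:H'\to H'$ such that, with $C=\Phi^*\Phi$ and $A=\Phi^*M\Phi$,
\[
\bar G=\begin{pmatrix}-A&A^*-C\\-A&-C\end{pmatrix}.
\]
\item The ratio $\ep_n=a_n/b_n$ satisfies \eqref{R2}.
\item There is $\bar\ep$ such that $\ep_n\le\bar\ep$ for all large $n$ and $\ip{y}{(I+\bar\ep M)y}>0$ for all $y\ne0$ in $H'$.
\end{enumerate}
By (A6), the sequences $\ep_n$ and $\ep_{n+1}/\ep_n$ are bounded, and the upward increments of $\ep_n$ and $\sqrt{\ep_n}$ are summable. Hence $\ep_n$ and $\sqrt{\ep_n}$ have bounded variation, and $\ep_\infty=\lim\ep_n\ge0$ exists.

\begin{thm}\label{general}
Under \textup{(A1)--(A7)}, almost surely $\sup_n(|\theta_n|^2+\ep_n|w_n|^2)<\infty$ and $\theta_n$ converges weakly to a point of $\ker A$. The convergence is in norm if, for some $c>0$,
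\begin{equation}\label{coercive}
\ip{y}{(I+\bar\ep M)y}\ge c|y|^2\qquad\text{for all }y\in H'.
\end{equation}
\end{thm}

The proof is in the Appendix.

\subsection{Convergence proof for TDC}

\begin{thm}\label{main}
Consider the iteration \eqref{slow}--\eqref{fast} in the setting of Section \ref{back}. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item The step-sizes satisfy \textup{(A4)}, \eqref{R1} and \eqref{R2}.
\item For some integer $m\ge1$, the function
\[
D_0(x)=\sum_{k\ge0}\Big\|\frac1m\sum_{j=0}^{m-1}P_b^{k+j}(x,\cdot)-\nu\Big\|_{TV}
\]
satisfies $\sup_n\E D_0(X_n)^2<\infty$.
\item An equilibrium \eqref{equil} exists.
\end{enumerate}
Then, almost surely, $(\theta_n)$ is bounded and converges weakly to a minimizer $\theta_\infty$ of $J$, and $V_{\theta_n}\to V_{\theta_\infty}$ pointwise and in $L^2(\nu)$. If the TD equation has a solution, then $\theta_\infty$ solves it.

If moreover $(\kappa-1)\ep_\infty<1-\lambda\kappa$, then almost surely $|\theta_n-\theta_\infty|\to0$ and $V_{\theta_n}\to V_{\theta_\infty}$ uniformly on $S$.
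\end{thm}

Condition (ii) holds for every finite irreducible chain, with $m$ equal to the period. It also holds for every uniformly ergodic chain.

\begin{proof}
Take $Z_n=(X_n,e_n)$ and $x_n=(\theta_n-\theta^*,w_n-w^*)$. Put $\psi_0=\phi-\gamma P\phi$ and $\psi_1=\gamma(1-\lambda)P\phi$. Taking conditional means in \eqref{slow}--\eqref{fast} gives \eqref{rec}, with a martingale difference $\xi_{n+1}$ and
\begin{align*}
G(x,e)&=-\begin{pmatrix}e\otimes\psi_0(x)&\psi_1(x)\otimes e\\ e\otimes\psi_0(x)&\phi(x)\otimes\phi(x)\end{pmatrix},\\
h(x,e)&=r(x)\binom{e}{e}+G(x,e)\binom{\theta^*}{w^*}.
\end{align*}
Let $U(x,e)=c(1+|e|+D_0(x))$ with $c$ large. Assumptions (A4) and (A6) are given, and we check the rest.

\smallskip
\textbf{(A1).} Condition \eqref{R1} forces $\lambda\kappa<1$. Since $\E_n\rho_n^2\le L$,
\[
(\E|e_{n+1}|^2)^{1/2}\le\lambda\kappa(\E|e_n|^2)^{1/2}+\sup|\phi|.
\]
So $\sup_n\E|e_n|^2<\infty$, and (ii) gives (A1).

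\smallskip
\textbf{(A2) and (A5).} Let $\bar P_b=m^{-1}\sum_{j<m}P_b^j$. For a bounded measurable $f$ with values in a separable Hilbert space, put
\[
\hat f=\sum_{k\ge0}\big(P_b^k\bar P_bf-\nu(f)\big)+\frac1m\sum_{j<m}\sum_{i<j}P_b^if .
\]
Then $|\hat f|\le c(1+D_0)\sup|f|$, and telescoping gives
\[
f(X_n)-\nu(f)=\hat f(X_n)-\E_n\hat f(X_{n+1}).
\]
This handles the entry $\phi\otimes\phi$, whose mean is $C$.

Next let $\psi$ be bounded, with values in $H$ or $\mathbb R$. Put $\tilde\psi=(I-\gamma\lambda P)^{-1}\psi$ and $f=P_b(\phi\otimes\tilde\psi)$. The trace recursion gives
\[
\E_n[e_{n+1}\otimes\tilde\psi(X_{n+1})]=\gamma\lambda\,e_n\otimes P\tilde\psi(X_n)+f(X_n).
\]
Hence $e\otimes\tilde\psi(x)+\hat f(x)$ solves the Poisson equation for $e\otimes\psi(x)$, with mean $\nu(\phi\otimes\tilde\psi)$. For $\psi=\psi_0,\psi_1,r$ these means are $A$, $C-A$ and $\Phi^*r_\lambda$. So $\bar G$ has the form required in (A5), with $H'=L^2(\nu)$. The mean of $h$ is zero by \eqref{equil}.

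\smallskip
\textbf{(A3).} For fixed $n$ the trace $e_n$ is bounded, so $x_n$ is square integrable by induction. The variance bound holds because $\rho_n$, $\phi$ and $\E_nR_n^2$ are bounded.

\smallskip
\textbf{(A7).} By \eqref{Knorm},
\[
\ip{y}{(I+\bar\ep M)y}_\nu\ge\big(1-\bar\ep(\kappa_\lambda-1)\big)\|y\|_\nu^2 .
\]
If $(\kappa_\lambda-1)\ep_\infty<1$, any $\bar\ep$ slightly larger than $\ep_\infty$ gives both (A7) and \eqref{coercive}.

Otherwise $(\kappa_\lambda-1)\ep_\infty=1$, so $\kappa>1$ and $L>1$. Take $\bar\ep=\ep_\infty$. Then \eqref{R1} says that $\ep_n\le\bar\ep$ eventually. We need $\ip{y}{Ky}_\nu<\kappa_\lambda\|y\|_\nu^2$ for $y\ne0$. By the series for $K$, it suffices to show $\ip{y}{Py}_\nu<\sqrt L\|y\|_\nu^2$. Start the chain from $\nu$ and write $y_i=y(X_i)$. Then
\[
2\sqrt L\big(\sqrt L\|y\|_\nu^2-\ip{y}{Py}_\nu\big)
=\E\big[\rho_0(\sqrt L\,y_0-y_1)^2\big]+\E\big[(L-\rho_0)y_1^2\big].
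\]
If this vanishes, then $\rho_0=L$ and $y_0\neq0$ almost surely on $\{y_1\ne0\}$. Therefore
\[
L\,\Prob(y_1\ne0)\le\E[\rho_0\mathbf 1_{\{y_0\ne0\}}]=\Prob(y_0\ne0).
\]
The two probabilities are equal and $L>1$, so $y=0$. This proves (A7).

\smallskip
Theorem \ref{general} now gives weak or norm convergence of $\theta_n$ to a point of $\theta^*+\ker A$. Weak convergence implies pointwise convergence of $V_{\theta_n}$. It implies convergence in $L^2(\nu)$ because $\Phi$ is compact. Norm convergence implies uniform convergence because $\phi$ is bounded.
\end{proof}

\begin{rmk}
The usual step-sizes $a_n=a(n+1)^{-\alpha}$ and $b_n=b(n+1)^{-\beta}$, with $1/2<\beta<\alpha\le1$, give norm convergence whenever $\lambda<1/(\gamma\sqrt L)$. The range indicated in \cite[Remark 3]{kmb} is $\lambda<1/(\gamma L)$. For $\lambda=0$ one may also take $b_n=\eta a_n$ with any positive $\eta\ge\gamma\sqrt L-1$. In particular, a single step-size suffices if $L\le4/\gamma^2$.
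\end{rmk}

\begin{rmk}
Suppose that the true value function $V^\pi$ equals $V_\theta$ for some $\theta$, and that the range of $\Phi$ is dense in $L^2(\nu)$, as it is for a universal kernel. Then (iii) holds, because $MV^\pi=r_\lambda$. Also $Ax=0$ implies $V_x=KV_x$ in $L^2(\nu)$, and hence $V_x=0$, since $K$ is a strict contraction of $L^\infty(\nu)$. So $V_{\theta_n}\to V^\pi$ in $L^2(\nu)$ almost surely.
\end{rmk}

\begin{rmk}\label{irregular}
The theorem of \cite{kmb} allows $\ep_n\to0$ without \eqref{R2}. Our argument recovers that case too, without the boundedness assumption. We claim no novelty for it; compare \cite{mahadevan}.

Let $\dim H<\infty$, let $A$ and $C$ be invertible, and assume (A4), (ii), $\lambda\kappa<1$ and $\ep_n\to0$. In Lemma \ref{track} take $\Gamma_n=\Gamma:(\theta,w)\mapsto(\theta,w+C^{-1}A\theta)$ and $T_n=\Gamma(I+\Lambda_n\bar G)\Gamma^{-1}$. For $z=(\theta,y)$,
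\[
T_nz=(\theta+a_nv,\ y-b_nCy+a_nC^{-1}Av),\quad v=-A^*C^{-1}A\theta+(A^*-C)y .
\]
Hence, for some $c_1>0$ and all large $n$,
\begin{align*}
|T_nz|^2&\le|z|^2-c_1(a_n|\theta|^2+b_n|y|^2)+c\,(a_n|y||z|+a_n^2|z|^2+b_n^2|y|^2)\\
&\le(1-c_1a_n/2)|z|^2 .
\end{align*}
The other hypotheses of that lemma are immediate for constant $\Gamma$. It gives $(\theta_n,w_n)\to(\theta^*,0)$ almost surely.
\end{rmk}

\section{Counterexamples}\label{counter}

Conditions \eqref{R1} and \eqref{R2} are unaffected if each term of the sequence is repeated finitely many times. We show that they are the weakest sufficient conditions with this property. Say that step-sizes \emph{follow} a positive sequence $(\ell_k)_{k\ge0}$ if there are integers $0=n_0<n_1<\cdots$ such that $a_n/b_n=\ell_k$ for $n_k\le n<n_{k+1}$.

\begin{thm}\label{converse}
Fix $\gamma\in(0,1)$, $\lambda\in[0,1)$ and $L$ with $\kappa=\gamma\sqrt L>1$. Let $(\ell_k)$ violate \eqref{R1} or \eqref{R2}. Then there exist
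\begin{enumerate}[label=(\roman*)]
\item a countable MDP with zero rewards, a uniformly ergodic behaviour chain and importance weights at most $L$,
\item bounded features in $\ell^2$ for which $A$ and $C$ are injective, and
\item an initial point, and step-sizes that satisfy \textup{(A4)} and follow $(\ell_k)$,
\end{enumerate}
such that $\limsup_n\|V_{\theta_n}\|_\nu=\infty$ almost surely.
\end{thm}

The true value function here is zero, and $\theta=0$ is the unique TD solution. The choice $\ell_k=(2+(-1)^k)/(k+1)$ gives divergence with $a_n/b_n\to0$. The holding times $n_{k+1}-n_k$ are chosen in the proof. We do not claim that every schedule violating \eqref{R1} or \eqref{R2} fails.

\paragraph{The MDP.}
The states are a root $0$ and the pairs $(j,i)$ with $j,i\ge1$. We call $j$ the ray and $i$ the height. The action \emph{reset} leads to $0$. The action \emph{go} leads from $(j,i)$ to $(j,i+1)$, and from $0$ to $(j,1)$ with probability $2^{-j}$. The target policy always chooses \emph{go}. The behaviour policy chooses it with probability $1/L$. All rewards are zero, and $X_0=0$. Thus $\rho_n\in\{0,L\}$, the behaviour chain is uniformly ergodic, and
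\[
\nu(j,i)=(1-1/L)\,2^{-j}L^{-i}.
\]

Let $\chi_{j,i}$ be the indicator of $(j,i)$, normalized in $L^2(\nu)$. Then $\ip{\chi_{j',i'}}{P^l\chi_{j,i}}_\nu$ equals $L^{l/2}$ if $(j',i')=(j,i-l)$, and is zero otherwise. So $\ip{f}{Kg}_\nu=0$ when $f$ and $g$ live on different rays. For $f=N^{-1/2}\sum_{i=i_0+1}^{i_0+N}\chi_{j,i}$ we get
\[
\ip{f}{Kf}_\nu=(1-\lambda)\sum_{l=1}^{N-1}\lambda^{l-1}\kappa^l\Big(1-\frac lN\Big),
\]
which increases to $\kappa_\lambda>1$ as $N\to\infty$. For a single $\chi_{j,i}$ the value is $0$. Since spheres are connected, we obtain the following fact.
\begin{itemize}
\item[$(*)$] On any ray and above any height, every number in $(0,\kappa_\lambda)$ equals $\ip{f}{Kf}_\nu$ for some finitely supported $f$ with $\|f\|_\nu=1$.
\end{itemize}

A \emph{block} is a finitely supported feature map into $\mathbb R$ or $\mathbb R^2$ that vanishes at the root. Its mean o.d.e.\ with ratio $\ep$ is
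\begin{equation}\label{blockode}
\dot\theta=-A\theta+(A^*-C)w,\qquad \ep\dot w=-A\theta-Cw .
\end{equation}

\begin{lem}\label{average}
Fix a block, numbers $\ep,\tau>0$ and an integer $n'$. Run TDC with $a_n=\tau/N$ and $b_n=a_n/\ep$ for $n'\le n<n'+N$. As $N\to\infty$, the random linear map $(\theta_{n'},w_{n'})\mapsto(\theta_{n'+N},w_{n'+N})$ converges almost surely to the time-$\tau$ flow of \eqref{blockode}.
\end{lem}

\begin{proof}
A reset erases the trace. So $e_n=e(X_n)$, where $e(0)=0$ and
\[
e(j,i)=\sum_{l=0}^{i-1}(\gamma\lambda L)^l\phi(j,i-l).
\]
Since $L^l\nu(j,i)=\nu(j,i-l)$, we have $\nu(e\otimes\psi)=\nu(\phi\otimes(I-\gamma\lambda P)^{-1}\psi)$ for bounded $\psi$.

One step multiplies $(\theta_n,w_n)$ by $I+(\tau/N)B(X_n,X_{n+1})$. The matrix $B$ vanishes unless $X_n$ or $X_{n+1}$ lies in the support of $\phi$. Only finitely many transitions do so, and hence $B$ is bounded. By the identity above, its stationary mean $\bar B$ is the matrix of \eqref{blockode}.

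Cut the $N$ steps into $p$ consecutive pieces of nearly equal length. By the ergodic theorem, the product over each piece is almost surely $I+(\tau/p)\bar B+O(p^{-2})+o(1)$ as $N\to\infty$, with a deterministic constant in the $O$ term. Multiply the pieces, let $N\to\infty$, and then let $p\to\infty$.
\end{proof}

\begin{lem}\label{amplify}
Let $(\ell_k)$ violate \eqref{R1} or \eqref{R2}. Fix two rays, integers $i_0,k_0$ and a number $\Theta$. There are a block, an integer $k_1\ge k_0$ and durations $\tau_k\ge1+\ell_k$, $k_0\le k\le k_1$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The block is supported on the two rays above height $i_0$, it is bounded by $1$, and its matrices $A$ and $C$ are invertible.
\item Start \eqref{blockode} with $\theta$ the first unit vector and $w=0$. Hold $\ep=\ell_k$ for time $\tau_k$, for $k=k_0,\dots,k_1$ in turn. At the end, $\|V_\theta\|_\nu>\Theta$.
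\end{enumerate}
\end{lem}

\begin{proof}
\emph{Case 1: \eqref{R1} fails.} Choose $k_1\ge k_0$ and $m$ with $1/\ell_{k_1}<m<\kappa_\lambda-1$. By $(*)$, choose a unit $f$ with $\ip{f}{Kf}_\nu=1+m$. Let $\phi=sf$, with $s>0$ so small that $|\phi|\le1$. Then $C=s^2$ and $A=-s^2m$, and the matrix of \eqref{blockode} is
\[
s^2\begin{pmatrix}m&-1-m\\ m/\ep&-1/\ep\end{pmatrix}.
\]
At $\ep=\ell_{k_1}$, its trace $s^2(m-1/\ep)$ and its determinant $s^4m^2/\ep$ are positive. Both eigenvalues then have positive real part, so every non-zero solution is unbounded. Its $\theta$-component is unbounded too, since bounded $\theta$ forces bounded $w$. Take $\tau_k=1+\ell_k$ for $k<k_1$. The state after these phases is non-zero, so a suitable large $\tau_{k_1}$ gives (ii).

\smallskip
\emph{Case 2: \eqref{R2} fails.} Fix $0<m<\min(1,\kappa_\lambda-1)$. By $(*)$, choose unit functions $g_+$ and $g_-$, one on each ray, with $\ip{g_\pm}{Kg_\pm}_\nu=1\mp m$. Put
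\[
f_1=\frac{g_++g_-}{\sqrt2},\qquad f_2=\frac{g_+-g_-}{\sqrt2},\qquad \phi=s\,(f_1,\sigma f_2).
\]
Fix $s>0$ so that $|\phi|\le1$ for all $\sigma\in(0,1]$. Then
\[
C=s^2\begin{pmatrix}1&0\\0&\sigma^2\end{pmatrix},\qquad
A=s^2\sigma m\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
In the rescaled time $\bar t=s^2\sigma mt$, with subscripts denoting coordinates, \eqref{blockode} reads
\begin{align*}
\theta_1'&=-\theta_2+w_2-w_1/(\sigma m),& \ep w_1'&=-\theta_2-w_1/(\sigma m),\\
\theta_2'&=-\theta_1+w_1-\sigma w_2/m,& \ep w_2'&=-\theta_1-\sigma w_2/m .
\end{align*}

Consider a phase with constant $\ep$ and fixed positive rescaled length, and let $\sigma\to0$. We have $(\theta_1-\ep w_1)'=w_2$. In the coordinates $(\theta_1-\ep w_1,\theta_2,w_1,w_2)$, the only unbounded coefficient is the negative diagonal one in the equation for $w_1$. Gronwall's inequality therefore bounds the solution uniformly in $\sigma$. It follows that
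\[
|w_1(\bar t)|\le e^{-\bar t/(\sigma m\ep)}|w_1(0)|+O(\sigma).
\]
So the flow of the phase converges to a linear map with range in $\{w_1=0\}$. On this hyperplane the limit acts on $(x,y)=(\theta_1,w_2)$ as the flow of
\begin{equation}\label{osc}
x'=y,\qquad \ep y'=-x .
\end{equation}

The oscillator \eqref{osc} conserves $x^2+\ep y^2$ within a phase. Start it at $(1,0)$. If $k<k_1$ and $\ell_{k+1}>\ell_k$, end phase $k$ after a positive time at which $x=0$. Otherwise end it after a positive time at which $y=0$. Each switch then multiplies $x^2+\ep y^2$ by $\max(1,\ell_{k+1}/\ell_k)$. At the end,
\[
x^2=\prod_{k_0\le k<k_1}\max(1,\ell_{k+1}/\ell_k).
\]
Since \eqref{R2} fails, we can choose $k_1$ so that $s|x|>\Theta$. For small $\sigma$ the true solution then ends with $\|V_\theta\|_\nu\ge s|\theta_1|>\Theta$. The durations in the original time tend to infinity as $\sigma\to0$, so we can also ensure $\tau_k\ge1+\ell_k$.
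\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
The feature map will be a direct sum of blocks, with block $j$ on rays $2j-1$ and $2j$. Then $|\phi|\le1$, and $A$ and $C$ are block diagonal and injective. At every step $\phi_n$, $\phi_{n+1}$ and $e_n$ lie in a single block, so the blocks evolve separately. Let $w_0=0$, and let block $j$ of $\theta_0$ be $2^{-j}$ times the first unit vector.

We choose the blocks and step-sizes in stages. Suppose that stages $1,\dots,j-1$ have used the ratios $\ell_k$ with $k<k_0$, and have fixed the step-sizes for $n<n_{k_0}$. Obtain block $j$ from Lemma \ref{amplify} with $i_0=n_{k_0}$ and $\Theta=2^j(j+1)$. The chain cannot pass height $n_{k_0}$ by time $n_{k_0}$. So at that time block $j$ still has its initial value.

For $k=k_0,\dots,k_1$ in turn, use $N_k$ steps with $a_n=\tau_k/N_k$ and $b_n=a_n/\ell_k$. Choose the $N_k$ so large that
\begin{itemize}
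\item neither step-size increases,
\item phase $k$ contributes at most $2^{-k}$ to $\sum(a_n^2+b_n^2)$, and
\item with probability at least $1-2^{-j}$, the value function of block $j$ has norm greater than $j$ at the end of the stage.
\end{itemize}
The last requirement can be met by Lemma \ref{average}.

Phase $k$ contributes $\tau_k\ge1$ to $\sum a_n$ and $\tau_k/\ell_k\ge1$ to $\sum b_n$, so (A4) holds. The blocks have disjoint supports, so $\|V_{\theta_n}\|_\nu$ is at least the norm of the value function of any one block. The Borel--Cantelli lemma completes the proof.
\end{proof}

Both instabilities already occur in finite problems.

\begin{prop}\label{finite}
Let $\kappa>1$. Let $(\ell_k)$ either be a constant that violates \eqref{R1}, or alternate between two distinct positive values. Then there are a finite MDP with an irreducible behaviour chain and importance weights at most $L$, at most two features with $A$ and $C$ invertible, and step-sizes that satisfy \textup{(A4)} and follow $(\ell_k)$, with the following property. For Lebesgue-almost every initial point, $(\theta_n,w_n)$ is almost surely unbounded.
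\end{prop}

\begin{proof}
We first find a block and periodic durations for which the flow $\Psi$ of \eqref{blockode} over one period has spectral radius greater than $1$. For a constant ratio, use Case 1 of Lemma \ref{amplify}.

For alternating values $\ell$ and $\ell'$, use Case 2 with rescaled durations $\pi\sqrt\ell/2$ and $\pi\sqrt{\ell'}/2$. These are quarter periods of \eqref{osc}, so its period map is $-\mathrm{diag}(\sqrt{\ell'/\ell},\sqrt{\ell/\ell'})$. Both entries are eigenvalues of $\lim_{\sigma\to0}\Psi$, and one has modulus greater than $1$. So a small $\sigma$ works.

By Lemma \ref{average} and the Borel--Cantelli lemma, we can choose step-sizes satisfying (A4) for which the random period maps converge almost surely to $\Psi$. We take them so small that every one-step map is invertible.

Split the space into two $\Psi$-invariant subspaces, the first belonging to the eigenvalues of largest modulus. In suitable norms, $|\Psi x_1|\ge\alpha|x_1|$ on the first and $|\Psi x_2|\le\beta|x_2|$ on the second, with $\alpha>\max(1,\beta)$. Every matrix close enough to $\Psi$ preserves the cone $\{|x_1|\ge|x_2|\}$, and on this cone it multiplies $|x_1|$ by at least $(1+\alpha)/2$. So, almost surely, some initial point has an unbounded orbit. The initial points with bounded orbits then form a proper subspace, and Fubini's theorem gives the assertion.

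To make the MDP finite, keep the root and the states of the two rays up to the top of the support. Merge all other states into one state with zero features, which \emph{go} leaves fixed. This changes neither $A$, nor $C$, nor the law of the iterates.
\end{proof}

\section{Conclusion}\label{concl}

Importance-weighted TDC converges almost surely in any dimension under two checkable conditions on the ratio of its step-sizes. For $\gamma\sqrt L>1$ these conditions are exact in the sense of Theorem \ref{converse}. That theorem also shows that no result of this form can hold when $\lambda\gamma\sqrt L\ge1$. So we do not supersede finite-dimensional results for such traces, such as \cite{mahadevan}, which tie the step-sizes to the noise.

Two questions remain open in infinite dimension. One is whether $\theta_n$ converges in norm when $\ep_\infty$ gives equality in \eqref{R1}. The other is whether $J(\theta_n)\to\inf J$ when no equilibrium exists.

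\appendix
\section{Proof of Theorem \ref{general}}

We show that the iterates stay close to a deterministic evolution over an infinite horizon (Lemma \ref{track}). We then prove weak and norm convergence of that evolution (Lemmas \ref{weak} and \ref{strong}).

\subsection{Removing the noise}

\begin{lem}\label{track}
Assume \textup{(A1)--(A4)} and $\sup_n\ep_n<\infty$. Let $T_n$ and $\Gamma_n$ be deterministic bounded operators on $H\times H$, with $\Gamma_n$ invertible. Put
\[
g_n=1+\|\Gamma_n^{-1}\|,\quad \tau_n=\max(1,\|T_n\|),\quad
\Delta_n=\Gamma_{n+1}(I+\Lambda_n\bar G)\Gamma_n^{-1}-T_n .
\]
Suppose that
\begin{enumerate}[label=(\alph*)]
\item $\bar\tau=\prod_n\tau_n<\infty$,
\item $g_n(\|\Gamma_n\Lambda_n\|+\|\Gamma_{n+1}\Lambda_n\|)\le cb_n$, and
\item $d_n=\|\Delta_n\|+g_n\|\Gamma_{n+1}(\Lambda_n-\Lambda_{n+1})\|$ is summable.
\end{enumerate}
Then almost surely $z_n=\Gamma_nx_n$ is bounded, and
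\[
\liminf_{k\to\infty}\ \sup_{n\ge k}|z_n-T_{n-1}\cdots T_kz_k|=0 .
\]
\end{lem}

\begin{proof}
\emph{Decomposition.} Let $f_n(x)=\hat G(Z_n)x+\hat h(Z_n)$ and $y_n=z_n+\Gamma_n\Lambda_nf_n(x_n)$. By (A2),
\[
G(Z_n)x_n+h(Z_n)=\bar Gx_n+f_n(x_n)-\E_nf_{n+1}(x_n).
\]
Substituting this in \eqref{rec} gives
\begin{equation}\label{yrec}
y_{n+1}=T_ny_n+\mu_{n+1}+\eta_{n+1},
\end{equation}
where
\begin{align*}
\mu_{n+1}&=\Gamma_{n+1}\Lambda_n\big[\xi_{n+1}+f_{n+1}(x_n)-\E_nf_{n+1}(x_n)\big],\\
\eta_{n+1}&=\Delta_ny_n-\Gamma_{n+1}\Lambda_n\bar G\Lambda_nf_n(x_n)
+\Gamma_{n+1}(\Lambda_{n+1}-\Lambda_n)f_{n+1}(x_n)\\
&\quad+\Gamma_{n+1}\Lambda_{n+1}\hat G(Z_{n+1})(x_{n+1}-x_n).
\end{align*}
Clearly $\E_n\mu_{n+1}=0$. We have $1+|x_n|\le g_n(1+|z_n|)$ and $\|\Lambda_n\|\le cb_n$. The step-sizes do not increase, so $\|\Gamma_{n+1}\Lambda_{n+1}\|\le\|\Gamma_{n+1}\Lambda_n\|$. Also $\E_n|x_{n+1}-x_n|^2\le cb_n^2U_n^2(1+|x_n|)^2$. Using (b), and the Cauchy--Schwarz inequality for the last term of $\eta_{n+1}$, we get
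\begin{gather}
|y_n-z_n|\le cb_nU_n(1+|z_n|),\label{yz}\\
\E_n|\mu_{n+1}|^2\le\beta_n(1+|z_n|)^2,\qquad \E_n|\eta_{n+1}|\le\beta_n(1+|z_n|),\label{errors}
\end{gather}
where $\beta_n=c(b_n^2+d_n)(U_n^2+\E_nU_{n+1}^2)$. By (A1), (A4) and (c), $\sum\E\beta_n<\infty$. So almost surely $\sum\beta_n<\infty$ and $b_nU_n\to0$.

\smallskip
\emph{Boundedness.} Write $|y|_\delta=(\delta^2+|y|^2)^{1/2}$, which is a $1$-Lipschitz function of $y$. For $\mathcal F_n$-measurable $y$, Jensen's inequality gives
\begin{equation}\label{drift}
\E_n|T_ny+\mu_{n+1}+\eta_{n+1}|_\delta\le\tau_n|y|_\delta+\frac{\E_n|\mu_{n+1}|^2}{2|y|_\delta}+\E_n|\eta_{n+1}| .
\end{equation}
By \eqref{yz} and $b_nU_n\to0$, the adapted sequence $v_n=(1+|z_n|)/|y_n|_1$ is almost surely bounded. Put $\beta_n'=\beta_n(v_n+v_n^2)$. Then \eqref{errors} and \eqref{drift} give
\[
\E_n|y_{n+1}|_1\le(\tau_n+\beta_n')|y_n|_1 .
\]
So $|y_n|_1/\prod_{j<n}(\tau_j+\beta_j')$ is a non-negative supermartingale, and the product converges almost surely. Hence $y_n$ and $z_n$ are almost surely bounded, and $y_n-z_n\to0$.

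\smallskip
\emph{Tracking.} By \eqref{errors}, $q_n=\E_n|\mu_{n+1}|^2+\E_n|\eta_{n+1}|$ is now almost surely summable. Fix $k$ and $\delta\in(0,1]$. The sequence $y_n^k=y_n-T_{n-1}\cdots T_ky_k$, $n\ge k$, satisfies \eqref{yrec} and starts at $0$. Consider
\[
\frac{|y^k_n|_\delta}{\prod_{k\le j<n}\tau_j}+\delta-\frac1\delta\sum_{k\le j<n}q_j ,
\]
stopped at the first $n\ge k$ with $\sum_{j=k}^nq_j>\delta^2$. By \eqref{drift}, this is a non-negative supermartingale with initial value $2\delta$. The maximal inequality yields
\[
\Prob\Big(\sup_{n\ge k}|y_n^k|>\bar\tau\sqrt\delta\Big)\le2\sqrt\delta+\Prob\Big(\sum_{j\ge k}q_j>\delta^2\Big).
\]
Thus $\sup_{n\ge k}|y_n^k|\to0$ in probability as $k\to\infty$, and hence almost surely along a subsequence. Since $y_n-z_n\to0$ and $\|T_{n-1}\cdots T_k\|\le\bar\tau$, the lemma follows.
\end{proof}

\subsection{The deterministic evolution}

Assume (A4)--(A7). After discarding finitely many steps, we may assume that $\ep_n\le\bar\ep$ for all $n$. Put $t_n=\sum_{j<n}a_j$ and $\ep(t)=\ep_n$ on $[t_n,t_{n+1})$. We study continuous solutions, started at any $t_k$, of
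\begin{equation}\label{ode}
\dot u=A^*w,\qquad \ep\dot w=-Au-\Phi^*f,\qquad\text{where } f=(I+\ep M)\Phi w .
\end{equation}
While $\ep$ is constant, this is the mean o.d.e.\ of \eqref{rec} in the variable $u=\theta-\ep w$.

Solutions that start in $\ker A\times\ker C$ are constant. The orthogonal complement of this subspace is invariant, because $\dot u$ lies in the range of $A^*$ and $\dot w$ lies in the range of $\Phi^*$. In the next two lemmas, $(u,w)$ is a solution in that complement, and
\[
\En=|u|^2+\ep|w|^2 .
\]

\begin{lem}\label{weak}
The energy $\En(t)$ has a finite limit $\En_\infty$, and
\begin{equation}\label{budget}
\int^\infty\ip{\Phi w}{(I+\ep M)\Phi w}\,dt+\sum_n|\ep_{n+1}-\ep_n|\,|w(t_{n+1})|^2<\infty .
\end{equation}
Moreover, $u(t)$ and $\ep(t)w(t)$ tend weakly to $0$.
\end{lem}

\begin{proof}
The operator $\bar M=I+\bar\ep(M+M^*)/2$ is positive and injective by (A7). For $0\le\ep\le\bar\ep$,
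\begin{equation}\label{convex}
\ip{y}{(I+\ep M)y}=(1-\ep/\bar\ep)|y|^2+(\ep/\bar\ep)\ip{y}{\bar My}\ge c\ip{y}{\bar My}.
\end{equation}
Between jumps of $\ep$ we have $\dot\En=-2\ip{\Phi w}{(I+\ep M)\Phi w}\le0$. At $t_{n+1}$ the energy jumps by
\[
(\ep_{n+1}-\ep_n)|w(t_{n+1})|^2\le(\ep_{n+1}/\ep_n-1)^+\,\En(t_{n+1}-).
\]
By (A6), $\En$ is bounded and its upward jumps are summable. Since $\En\ge0$, it has finite total variation. This gives the limit and \eqref{budget}.

We claim that
\begin{equation}\label{claim}
\int_t^{t+1}|\Phi w|\to0\qquad\text{and}\qquad\ep(t)w(t)\to0\text{ weakly}.
\end{equation}
If $\ep_\infty=0$, then \eqref{budget} gives $\Phi w\in L^2(dt)$, and $|\ep w|^2\le\ep\En\to0$. If $\ep_\infty>0$, then $w$ and $\dot w$ are bounded. The function $\ip{\Phi w}{\bar M\Phi w}$ is then Lipschitz and integrable, so it tends to $0$. Every weak limit point of $w(t)$ therefore lies in $\ker\Phi=\ker C$, and so equals $0$. Thus $w\to0$ weakly, and $\Phi w\to0$ by compactness. This proves \eqref{claim}.

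Now integrate the second equation of \eqref{ode} over $[t,t+1]$:
\[
\int_t^{t+1}Au=-\big[\ep w\big]_t^{t+1}+\sum_{t<t_{n+1}\le t+1}(\ep_{n+1}-\ep_n)w(t_{n+1})-\int_t^{t+1}\Phi^*f .
\]
The series $\sum|\ep_{n+1}-\ep_n||w(t_{n+1})|$ converges by \eqref{budget} and the Cauchy--Schwarz inequality. Together with \eqref{claim}, this shows that the right side tends weakly to $0$. Since $|\dot u|\le c|\Phi w|$, the oscillation of $u$ on $[t,t+1]$ tends to $0$. Hence $Au(t)\to0$ weakly. As $u(t)$ is bounded and orthogonal to $\ker A$, it tends weakly to $0$.
\end{proof}

Weak convergence leaves open that the energy escapes into directions that are damped more and more slowly. To exclude this, we construct a functional $Q$ that measures the part of the energy evolving at rates below $s$. We bound its growth uniformly in $s$, and then let $s\to0$.

\begin{lem}\label{strong}
If \eqref{coercive} holds, then $\En_\infty=0$.
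\end{lem}

\begin{proof}
By \eqref{coercive}, \eqref{convex} and \eqref{budget}, both $\Phi w$ and $f$ belong to $L^2(dt)$.

\smallskip
\emph{Step 1: the functionals.} Fix $s>0$, and define the following functions of $(u,w,\ep)$:
\begin{gather*}
D=(s^2\ep I+sC+AA^*)^{-1},\qquad N=s\Phi D\Phi^*,\\
p=sDAu,\qquad q=s^2\ep Dw,\\
Q=|u|^2-\ip{Au}{DAu}+\ep\ip{w}{q}.
\end{gather*}
We have $0\le s^2\ep D\le I$ and $0\le N\le I$. In particular, $|w-q|\le|w|$ and $Q\le\En$. Completing the square gives
\begin{equation}\label{var}
|u|^2-\ip{Au}{DAu}=\min_y\big\{|u-A^*y|^2+s^2\ep|y|^2+s|\Phi y|^2\big\},
\end{equation}
with minimizer $y=p/s$. Also $\ep\ip{w}{q}=s^{-2}\ip{q}{D^{-1}q}\ge|\Phi q|^2/s$. Hence
\begin{equation}\label{sizes}
|\Phi p|^2+|\Phi q|^2\le sQ,\qquad \ep(|p|^2+|w|^2)\le\En .
\end{equation}
For each choice of sign, put
\[
\zeta_\pm=\Phi(p\pm q),\qquad W_\pm=(2I\pm N)^{-1},\qquad
Q_\pm=\pm\frac1s\ip{\zeta_\pm}{W_\pm\zeta_\pm},
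\]
and let $\Ly=3Q+Q_++Q_-$. We have $\frac13I\le W_\pm\le I$, and $|\zeta_+|^2+|\zeta_-|^2\le2sQ$ by \eqref{sizes}. Therefore
\begin{equation}\label{equiv}
Q\le\Ly\le5Q .
\end{equation}

\smallskip
\emph{Step 2: motion with $\ep$ fixed.} Using \eqref{ode} and $AA^*=D^{-1}-s^2\ep I-sC$, we find
\[
\dot p=s(w-q-sDCw),\qquad \dot q=-sp-s^2D\Phi^*f,
\]
and
\begin{align*}
\dot Q&=2\ip{DAu}{(s^2\ep I+sC)w}-2\ip{q}{Au+\Phi^*f}\\
&=2\ip{\Phi p}{\Phi w}-2\ip{\Phi q}{f}.
\end{align*}
Thus $\dot\zeta_\pm=\mp s\zeta_\pm+sf_\pm$, where $f_\pm=(I-N)\Phi w\mp Nf$. It follows that
\[
\dot Q_\pm=-2\ip{W_\pm\zeta_\pm}{\zeta_\pm}\pm2\ip{W_\pm\zeta_\pm}{f_\pm}\le-\tfrac13|\zeta_\pm|^2+|f_\pm|^2 .
\]
We add these estimates, using the parallelogram law and $6xy-\frac23x^2\le\frac{27}2y^2$:
\begin{align}
\dot\Ly&\le6|\Phi p||\Phi w|+6|\Phi q||f|-\tfrac23(|\Phi p|^2+|\Phi q|^2)+2(|\Phi w|^2+|f|^2)\notag\\
&\le16(|\Phi w|^2+|f|^2).\label{Ldot}
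\end{align}

\smallskip
\emph{Step 3: changing $\ep$ with $(u,w)$ fixed.} Since $\partial_\ep D=-s^2D^2$,
\[
\partial_\ep Q=|p|^2+|w|^2-|w-q|^2 .
\]
This lies between $|p|^2$ and $|p|^2+|w|^2$. With $g_\pm=p\mp(w-q)$, we also have
\[
\partial_\ep\zeta_\pm=-s^2\Phi Dg_\pm,\qquad
\partial_\ep W_\pm=\pm s^3W_\pm\Phi D^2\Phi^*W_\pm .
\]
Put $k_\pm=sD\Phi^*W_\pm\zeta_\pm$. Then
\[
\partial_\ep Q_\pm=|k_\pm|^2\mp2\ip{k_\pm}{g_\pm},
\]
which lies between $-|g_\pm|^2$ and $2|k_\pm|^2+|g_\pm|^2$. Here $|g_+|^2+|g_-|^2\le2(|p|^2+|w|^2)$. Moreover, $s^2\ep D^2\le D$ and $N\le I$ give $\ep|k_\pm|^2\le|\zeta_\pm|^2/s$. So $\ep(|k_+|^2+|k_-|^2)\le2\En$. With \eqref{sizes}, we conclude that
\begin{equation}\label{Leps}
-2|w|^2\le\partial_\ep\Ly\le9\,\En/\ep .
\end{equation}

\smallskip
\emph{Step 4: a bound uniform in $s$.} Use \eqref{Ldot} between jumps. Integrate the lower bound in \eqref{Leps} across each downward jump of $\ep$, and the upper bound across each upward jump. Let $t_j$ be any grid point after the starting time. By \eqref{equiv},
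\begin{equation}\label{Qbound}
\sup_{t\ge t_j}Q(t)\le5Q(t_j)+\omega_j,
\end{equation}
where
\begin{align*}
\omega_j={}&16\int_{t_j}^\infty(|\Phi w|^2+|f|^2)\,dt+2\sum_{n\ge j}|\ep_{n+1}-\ep_n|\,|w(t_{n+1})|^2\\
&+9\sup_t\En(t)\sum_{n\ge j}\log^+\frac{\ep_{n+1}}{\ep_n}.
\end{align*}
The number $\omega_j$ does not depend on $s$, and it tends to $0$ as $j\to\infty$.

\smallskip
\emph{Step 5: the limits.} Since $N\le I$ and $I-s^2\ep D\le(sC+AA^*)/(s^2\ep)$,
\[
\En-Q=\ip{Au}{DAu}+\ep\ip{w}{w-q}\le\frac{|M\Phi u|^2+|\Phi w|^2}{s}+\frac{|\Phi^*M^*\Phi w|^2}{s^2}.
\]
By Lemma \ref{weak} and compactness, $\Phi u\to0$. Since $\Phi w\in L^2(dt)$, we have $\liminf_{t\to\infty}|\Phi w|=0$. So \eqref{Qbound} gives $\En_\infty\le5Q(t_j)+\omega_j$ for every $s>0$.

Now fix $j$ and let $s\to0$. The quantity \eqref{var} tends to $0$, because $u(t_j)$ lies in the closure of the range of $A^*$. The remaining term of $Q$ satisfies
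\[
\ep\ip{w}{q}\le\ep^2\ip{w}{(\ep I+C/s)^{-1}w}.
\]
This tends to $0$ by the spectral theorem, because $w(t_j)\perp\ker C$. Hence $\En_\infty\le\omega_j$. Letting $j\to\infty$ finishes the proof.
\end{proof}

\subsection{Completion of the proof}

We apply Lemma \ref{track} with $\Gamma_n(\theta,w)=(\theta-\ep_nw,\sqrt{\ep_n}\,w)$. A direct computation gives
\[
B_n:=\Gamma_n\Lambda_n\bar G\Gamma_n^{-1}
=\begin{pmatrix}0&\sqrt{a_nb_n}\,A^*\\-\sqrt{a_nb_n}\,A&-b_nC-a_nA\end{pmatrix}.
\]
Let $J_n=\mathrm{diag}(I,\sqrt{\ep_{n+1}/\ep_n}\,I)$ and $T_n=J_ne^{B_n}$. For solutions of \eqref{ode}, $T_n$ maps the value of $(u,\sqrt\ep\,w)$ at $t_n$ to its value at $t_{n+1}$. We check the three hypotheses.

\smallskip
(a) By \eqref{convex}, $\ip{z}{B_nz}\le0$. So $\|T_n\|\le\max(1,\sqrt{\ep_{n+1}/\ep_n})$, and the product is finite by (A6).

\smallskip
(b) The sequences $\ep_n$ and $\ep_{n+1}/\ep_n$ are bounded. Hence $g_n\le c/\sqrt{\ep_n}$, and both $\|\Gamma_n\Lambda_n\|$ and $\|\Gamma_{n+1}\Lambda_n\|$ are at most $c\sqrt{\ep_n}\,b_n$.

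\smallskip
(c) We have
\[
\Delta_n=(\Gamma_{n+1}\Gamma_n^{-1}-J_n)(I+B_n)+J_n(I+B_n-e^{B_n}).
\]
Here $\|B_n\|\le cb_n$ and $\|\Gamma_{n+1}\Gamma_n^{-1}-J_n\|=|\ep_n-\ep_{n+1}|/\sqrt{\ep_n}$. Thus
\[
\|\Delta_n\|\le c\big(|\sqrt{\ep_n}-\sqrt{\ep_{n+1}}|+b_n^2\big),
\]
which is summable. Further,
\begin{align*}
g_n\|\Gamma_{n+1}(\Lambda_n-\Lambda_{n+1})\|
&\le c\Big(\frac{a_n-a_{n+1}}{\sqrt{\ep_n}}+b_n-b_{n+1}\Big)\\
&\le c\big(2\sqrt{b_0}\,(\sqrt{a_n}-\sqrt{a_{n+1}})+b_n-b_{n+1}\big),
\end{align*}
and the last expression telescopes.

\smallskip
Lemma \ref{track} now shows that $|\theta_n|^2+\ep_n|w_n|^2$ is almost surely bounded. It also shows that, on almost every sample path and for every $\delta>0$, there are $k$ and a solution $(u,w)$ of \eqref{ode} on $[t_k,\infty)$ with
\[
\sup_{n\ge k}\big|\theta_n-u(t_n)-\ep_nw(t_n)\big|\le\delta .
\]
Split this solution into its constant part in $\ker A\times\ker C$ and its part in the orthogonal complement. Since $\ker C\subset\ker A$ and $\ep_n$ converges, Lemma \ref{weak} shows that $u(t_n)+\ep_nw(t_n)$ converges weakly to a point of $\ker A$. Under \eqref{coercive}, Lemma \ref{strong} shows that it converges in norm.

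As $\delta$ is arbitrary, the bounded sequence $(\theta_n)$ is weakly Cauchy, and under \eqref{coercive} it is Cauchy in norm. Its limit is within $\delta$ of the closed subspace $\ker A$ for every $\delta$, and so belongs to it. This proves Theorem \ref{general}. \qed

\begin{thebibliography}{99}
\small

\bibitem{baelde} M.~Baelde. Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788, 2026.

\bibitem{baird} L.~Baird. Residual algorithms: reinforcement learning with function approximation. In \emph{ICML}, 1995.

\bibitem{bmp} A.~Benveniste, M.~M\'etivier and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{berthier} E.~Berthier, Z.~Kobeissi and F.~Bach. A non-asymptotic analysis of non-parametric temporal-difference learning. arXiv:2205.11831, 2022.

\bibitem{borkar} V.~S.~Borkar. Stochastic approximation with two time scales. \emph{Systems \& Control Letters}, 29:291--294, 1997.

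\bibitem{kaledin} M.~Kaledin, E.~Moulines, A.~Naumov, V.~Tadic and H.-T.~Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. In \emph{COLT}, 2020.

\bibitem{kb} P.~Karmakar and S.~Bhatnagar. Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. \emph{Mathematics of Operations Research}, 43:130--151, 2018.

\bibitem{kmb} P.~Karmakar, R.~Maity and S.~Bhatnagar. On a convergent off-policy temporal difference learning algorithm in on-line learning environment. arXiv:1605.06076, 2016.

\bibitem{koppel} A.~Koppel, G.~Warnell, E.~Stump, P.~Stone and A.~Ribeiro. Policy evaluation in continuous MDPs with efficient kernelized gradient temporal difference. arXiv:1709.04221, 2017.

\bibitem{limlee} H.-D.~Lim and D.~Lee. Backstepping temporal difference learning. In \emph{ICLR}, 2023.

\bibitem{liu} S.~D.~Liu, S.~Chen and S.~Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. \emph{Journal of Machine Learning Research}, 26, 2025.

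\bibitem{maei} H.~R.~Maei. \emph{Gradient Temporal-Difference Learning Algorithms}. PhD thesis, University of Alberta, 2011.

\bibitem{mahadevan} V.~Mahadevan, C.~Chen, S.~D.~Liu and S.~Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. In \emph{ICML}, 2026. arXiv:2605.31172.

\bibitem{nalee} H.~Na and D.~Lee. R-GTD: a geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599, 2026.

\bibitem{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

\bibitem{sutton} R.~S.~Sutton, H.~R.~Maei, D.~Precup, S.~Bhatnagar, D.~Silver, C.~Szepesv\'ari and E.~Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{ICML}, 2009.

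\bibitem{yu} H.~Yu. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652, 2017.

\end{thebibliography}

\end{document}
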